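# A Short Proof of the Regret Bound for the MCP-Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $O(s^2(s+\log d)\log T)$ regret bound of Wang, Wei and Yao for the MCP-Bandit algorithm. Here $T$ is the horizon, $d$ is the covariate dimension, and $s$ is the sparsity. We assume bounded covariates and parameters, subgaussian noise, the margin and arm optimality conditions, and compatibility for every arm. The inputs must be suitably tuned; in particular, the concavity parameter $a$ is a large enough multiple of $s$. The proof uses one deterministic inequality and scalar Hoeffding-type bounds. It needs no lower bound on the nonzero coefficients. A separate example shows that the regret bound fails if $a$ is left unrestricted.

## 1. Introduction

A decision-maker who serves users one at a time often observes many covariates, of which only a few affect the reward. The Lasso exploits this sparsity, but it is biased. As the horizon grows, its penalty must guard against ever rarer noise events, and the usual regret bound pays for this with an extra factor of $\log T$. Wang et al. [2018] proposed the Minimax Concave Penalized Bandit (MCP-Bandit) algorithm to remove this factor.

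Their analysis identifies the estimator with least squares on the true support and then studies that oracle estimator. It uses a Lasso oracle inequality, the strong oracle theorem of Fan et al. [2014], the Hanson–Wright inequality, and a matrix Chernoff bound. It also uses a Doob martingale to count the i.i.d. samples among the adaptively collected ones.

We replace all of these with two observations.

1. **The estimation error is controlled by the realized noise.** Comparing the objective at the estimate and at the truth bounds the squared error by the squared noise plus a term from the small coefficients. The noise has second moment $O(\log d/t)$, with no $\log t$, and the other term is easy to sum over time. We never recover the support.
2. **One epoch supplies enough curvature.** If the forced-sample estimates were accurate in the previous epoch, the Gram matrix of each optimal arm dominates an i.i.d. sum that does not depend on the algorithm. The same Hoeffding bound therefore handles forced and adaptive samples.

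We make two requirements explicit. First, compatibility must hold for suboptimal arms too. The original proof also needs this, since it applies its estimation bound to every arm. Second, we impose a lower bound on the tuning parameter $a$, which the original proof does not state. Proposition 3 shows that some such restriction is unavoidable. On the other hand, we drop the minimum signal condition used in the original proof.

## 2. Literature Review

The first relevant line of work concerns bandits with covariates. Goldenshluger & Zeevi [2013] combined forced sampling with two estimators per arm. Bastani & Bayati [2020] extended this design to the Lasso and obtained regret $O(s^2(\log d+\log T)^2)$. Our screening argument, our use of the margin condition, and our division of time into three groups come from these papers. Wang et al. [2018] brought in the penalty of C.-H. Zhang [2010], and Wang et al. [2025] treat generalized linear models. Our comparisons refer to the proof in the supplement of the 2018 paper.

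Ariu et al. [2022], Lee et al. [2025] and Liu & Song [2025] study other algorithms under other design conditions. Liu & Song obtain nearly minimax regret for a thresholded Lasso, using an $\ell_\infty$ error bound for the Lasso. Our summation of small coefficients over time is a variant of their Lemma 2. Working epoch by epoch is familiar from batched bandits, as in Fan et al. [2023].

The second line of work concerns sparse estimation. The Lasso basic inequality and the entrywise perturbation of the compatibility condition are standard [Bühlmann & van de Geer, 2011]. Bounding a reweighted Lasso by the noise and the remaining weights is an idea found in T. Zhang [2013] and Fan et al. [2018], and Lemma 1 is an elementary version of it. Our contribution is to show that these simple tools suffice for the whole theorem.

## 3. Model Settings

There are $K\ge2$ arms with unknown parameters $\beta_k\in\mathbb R^d$, where $d\ge2$. Each satisfies $\|\beta_k\|_1\le b$ and has a support $S_k$ of size at most $s$. Let $\mathcal H_t$ be the history through round $t$.

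In round $t$, a covariate vector $x_t$ with $\|x_t\|_\infty\le x_{\max}$ is drawn from a fixed distribution, independently of $\mathcal H_{t-1}$. The decision-maker chooses an arm $\pi_t$ and observes $y_t=x_t^\top\beta_{\pi_t}+\epsilon_t$, where
$$\mathbb E[e^{\theta\epsilon_t}\mid\mathcal H_{t-1},x_t]\le e^{\theta^2\sigma^2/2}\quad\text{for all }\theta\in\mathbb R.$$
The expected cumulative regret is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_k x_t^\top\beta_k-x_t^\top\beta_{\pi_t}\Big].$$

**Assumption 1 (Margin condition).** For all $i\ne j$ and $\kappa>0$, we have $\mathbb P\{0<|x^\top(\beta_i-\beta_j)|\le\kappa\}\le C_0\kappa$.

**Assumption 2 (Arm optimality).** There are $h>0$, $p^*\in(0,1]$ and a partition of the arms into $\mathcal K_o$ and $\mathcal K_s$ with the following properties.

- If $k\in\mathcal K_s$, then $x^\top\beta_k<\max_{i\ne k}x^\top\beta_i-h$ for every possible $x$.
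- If $k\in\mathcal K_o$, then $U_k=\{x:x^\top\beta_k>\max_{i\ne k}x^\top\beta_i+h\}$ has probability at least $p^*$.

For $k\in\mathcal K_s$ we put $U_k=\mathbb R^d$. Define the cones $\mathcal C_k=\{u:\|u_{S_k^c}\|_1\le3\|u_{S_k}\|_1\}$.

**Assumption 3 (Compatibility condition).** There is $\phi>0$ such that $\mathbb E[(x^\top u)^2\mid x\in U_k]\ge\phi^2\|u_{S_k}\|_1^2/s$ for every arm $k$ and every $u\in\mathcal C_k$.

Since $\|u\|_1\le4\|u_{S_k}\|_1$ on $\mathcal C_k$, Assumptions 2 and 3 give
$$\mathbb E\big[(x^\top u)^2\mathbf 1\{x\in U_k\}\big]\ge2\eta\|u\|_1^2\quad(u\in\mathcal C_k),\qquad\text{where }\eta:=\frac{p^*\phi^2}{32s}.\tag{1}$$
Some support is nonempty by Assumption 2. Testing Assumption 3 on a coordinate vector in that support gives $\phi^2\le sx_{\max}^2$, so $\eta\le p^*x_{\max}^2$.

## 4. MCP-Bandit Algorithm

### 4.1 The 2-Step Weighted Lasso

Given $N$ observations and weights $w_j\ge0$, a weighted Lasso solution is a minimizer over $v\in\mathbb R^d$ of
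$$\frac1{2N}\sum_\tau(y_\tau-x_\tau^\top v)^2+\sum_{j=1}^dw_j|v_j|.$$
The 2-step weighted Lasso (2sWL) at level $\lambda$ first computes a solution $\tilde\beta$ with all weights equal to $\lambda$. It then returns a solution $\hat\beta$ with the MCP weights $w_j=(\lambda-|\tilde\beta_j|/a)_+$. Here and below, ties are broken by any fixed measurable rule.

### 4.2 The Algorithm

The inputs are a positive integer $q$, the gap $h$, and positive numbers $a,\lambda_1,\lambda_{2,0}$. Following the schedule of Bastani & Bayati [2020], time is divided into epochs $n=0,1,2,\dots$ of length $2^nKq$. Each epoch begins with $q$ forced plays of each arm, in a fixed order. Its remaining rounds form the set
$$I_n=\{t:\ 2^nKq<t\le(2^{n+1}-1)Kq\},\qquad|I_n|=(2^n-1)Kq.$$

Each arm has two estimators.

- The *forced-sample estimator* $\hat\beta^F_{k,n}$ is the 2sWL at level $\lambda_1$ on the $(n+1)q$ forced samples of arm $k$ from epochs $0,\dots,n$.
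- The *all-sample estimator* $\hat\beta_{k,t}$ is the 2sWL at level $\lambda_{2,t}=\lambda_{2,0}\sqrt{\log(dt)/t}$ on all samples of arm $k$ through round $t$.

In a round $t+1\in I_n$ with covariate $x$, the algorithm forms the set
$$\hat{\mathcal K}=\Big\{k:\ x^\top\hat\beta^F_{k,n}\ge\max_ix^\top\hat\beta^F_{i,n}-h/2\Big\}$$
and plays an arm $k\in\hat{\mathcal K}$ that maximizes $x^\top\hat\beta_{k,t}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the inputs satisfy*
$$a\ge80/\eta,\tag{2}$$
$$\lambda_1\le\frac{\eta h}{10x_{\max}},\qquad\lambda_{2,0}\ge\frac{128\sigma x_{\max}}{p^*},\qquad q\ge\max\Big\{\frac{2x_{\max}^4}{\eta^2},\frac{32\sigma^2x_{\max}^2}{\lambda_1^2}\Big\}\log(12d^2).\tag{3}$$
*Then, for every $T\ge2$,*
$$R_T\le2bx_{\max}Kq\,(3K+\log_2T)+1600\,C_0|\mathcal K_o|^2x_{\max}^2\lambda_{2,0}^2\Big(\frac{\log d}{\eta^2}+\frac{sa}{\eta}\Big)\log T.$$
*In particular, take the inputs within constant factors of the limits in (2) and (3), so that $a\asymp s$, $\lambda_1\asymp1/s$, $\lambda_{2,0}\asymp1$ and $q\asymp s^2\log d$. Then*
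$$R_T=O\big(s^2(s+\log d)\log T\big),$$
*where the implied constant depends only on those factors and on $K,b,x_{\max},\sigma,C_0,h,p^*,\phi$.*

This is the rate in Theorem 1 of Wang et al. [2018], and it holds however small the nonzero coefficients are. Their initial cost $2(Kq)^2bx_{\max}$ is replaced by a term linear in $q$.

The next result explains why a condition like (2) appears. It is not used in the proof of Theorem 1, whose steps are Lemmas 1–2 and Propositions 1–2 below.

**Proposition 3.** *For every $a>0$, there are an instance satisfying Assumptions 1–3 and inputs satisfying (3) for which $R_T=\Omega(\sqrt T)$. The instance has $K=2$, $d=3$, $s=1$ and Gaussian noise.*

## 5. Key Steps of the Regret Analysis

### 5.1 Error Bounds for Non-i.i.d. Data

Consider any $N$ observations $y_\tau=x_\tau^\top\beta+\epsilon_\tau$, where $\beta$ has support $S$. Write
$$G=\frac1N\sum_\tau x_\tau x_\tau^\top,\qquad\nu=\Big\|\frac1N\sum_\tau\epsilon_\tau x_\tau\Big\|_\infty,\qquad B(\beta,\lambda)=\lambda\sum_j|\beta_j|\,\mathbf 1\{|\beta_j|\le2a\lambda\}.$$
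The first lemma is deterministic, so it does not matter how the data were collected.

**Lemma 1.** *Let $\rho>0$, and suppose that $u^\top Gu\ge\rho\|u\|_1^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$. If $\nu\le\lambda/4$ and $a\ge10/\rho$, then the 2sWL at level $\lambda$ satisfies*
$$\|\hat\beta-\beta\|_1\le\frac{5\lambda}{2\rho}\qquad\text{and}\qquad\|\hat\beta-\beta\|_1^2\le\frac{4\nu^2}{\rho^2}+\frac{4B(\beta,\lambda)}{\rho}.$$

For the rest of this section, assume the hypotheses of Theorem 1. For a deterministic set $I$ of rounds, let $D_k(I)$ be the event that
$$\sum_{\tau\in I}\mathbf 1\{x_\tau\in U_k\}\ge\frac{p^*|I|}2\qquad\text{and}\qquad\sum_{\tau\in I}\mathbf 1\{x_\tau\in U_k\}(x_\tau^\top u)^2\ge\eta|I|\,\|u\|_1^2\quad\text{for all }u\in\mathcal C_k.$$
This event involves only the covariates. Also put
$$Z_k(I)=\Big\|\sum_{\tau\in I}\mathbf 1\{\pi_\tau=k\}\,\epsilon_\tau x_\tau\Big\|_\infty.$$

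**Lemma 2.** *(a) If $|I|\ge mq$ with $m\ge1$, then $\mathbb P\{D_k(I)^c\}\le4^{-m}$.*

*(b) With $V=|I|\sigma^2x_{\max}^2$, we have $\mathbb P\{Z_k(I)>z\}\le2de^{-z^2/(2V)}$ for $z>0$, and $\mathbb E[Z_k(I)^2]\le8V\log d$.*

### 5.2 The Forced-Sample Estimator

Let $A_n$ be the event that $\|\hat\beta^F_{k,n}-\beta_k\|_1\le h/(4x_{\max})$ for every arm $k$.

**Proposition 1.** *We have $\mathbb P\{A_n^c\}\le\frac K2\,4^{-n}$. On $A_n$, in every round of $I_n$, the set $\hat{\mathcal K}$ contains every best arm and lies in $\mathcal K_o$. If moreover the covariate lies in $U_k$ with $k\in\mathcal K_o$, then arm $k$ is played.*

### 5.3 The All-Sample Estimator

Write $e_{k,t}=\|\hat\beta_{k,t}-\beta_k\|_1$.

**Proposition 2.** *Let $n\ge2$ and $t+1\in I_n$. There is an event $E_t\subseteq A_n$, determined by $\mathcal H_t$, such that $\mathbb P\{E_t^c\}\le4K\cdot4^{-n}$ and, for every $k\in\mathcal K_o$,*
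$$\mathbb E[e_{k,t}^2\mathbf 1_{E_t}]\le\min\Big\{\frac{400\lambda_{2,t}^2}{\eta^2},\ \ \frac{32\lambda_{2,0}^2\log d}{\eta^2t}+\frac{32B(\beta_k,\lambda_{2,t})}{\eta}\Big\}.$$

### 5.4 Bounding the Cumulative Regret

Epoch $n$ has length proportional to $2^n$, while its failure probability is proportional to $4^{-n}$. The total cost of failures is therefore bounded in $T$. On $E_t$, the margin condition bounds the regret by the squared estimation errors, and Theorem 1 follows by summing Proposition 2 over $t$.

## 6. Conclusion

Under Assumptions 1–3 and the tuning (2)–(3), logarithmic regret follows from one property of the MCP weights: they vanish on large coefficients and stay close to $\lambda$ off the support. Agreement with the oracle estimator is not needed. Proposition 3 shows that $a$ must be restricted, but we have not determined whether it must grow linearly in $s$.

## Appendix

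### Proof of Lemma 1

Consider any weights $w_j\in[0,\lambda]$ with $w_j\ge3\lambda/4$ off $S$, and let $\beta+u$ be a weighted Lasso solution. Its objective value is at most that of $\beta$, so
$$\tfrac12u^\top Gu\le\nu\|u\|_1+\sum_jw_j\big(|\beta_j|-|\beta_j+u_j|\big).\tag{4}$$
The right side is at most $\frac54\lambda\|u_S\|_1-\frac12\lambda\|u_{S^c}\|_1$, and the left side is nonnegative. Hence $\|u_{S^c}\|_1\le3\|u_S\|_1$, so the left side is at least $\frac\rho2\|u\|_1^2$. It follows that
$$\|u\|_1\le\frac{5\lambda}{2\rho}\le\frac{a\lambda}4.\tag{5}$$

The first step of the 2sWL has weights of this kind, so $\|\tilde\beta-\beta\|_\infty\le a\lambda/4$. The second-step weights are therefore at least $3\lambda/4$ off $S$, and they vanish wherever $|\beta_j|>2a\lambda$. Thus (4) and (5) also hold for $u=\hat\beta-\beta$, which proves the first bound.

For the second bound, discard the terms $-w_j|\beta_j+u_j|$ in (4):
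$$\frac\rho2\|u\|_1^2\le\nu\|u\|_1+B(\beta,\lambda)\le\frac\rho4\|u\|_1^2+\frac{\nu^2}\rho+B(\beta,\lambda).$$
Rearranging gives the claim. □

### Proof of Lemma 2

(a) We use Hoeffding's inequality [Hoeffding, 1963]: an average of $N$ independent variables, each in an interval of length $\ell$, exceeds its mean by $r$ or more with probability at most $e^{-2Nr^2/\ell^2}$.

Apply it in both directions to the $d^2$ entries of $|I|^{-1}\sum_{\tau\in I}\mathbf 1\{x_\tau\in U_k\}x_\tau x_\tau^\top$ with $r=\eta$. Apply it also to the lower tail of $|I|^{-1}\sum_{\tau\in I}\mathbf 1\{x_\tau\in U_k\}$ with $r=p^*/2$. By $\eta\le p^*x_{\max}^2$ and (3), the probability that any of these deviations occurs is at most
$$3d^2e^{-|I|\eta^2/(2x_{\max}^4)}\le3d^2(12d^2)^{-m}\le4^{-m}.$$
Changing each entry of a matrix by at most $\eta$ changes its quadratic form at $u$ by at most $\eta\|u\|_1^2$. So if no deviation occurs, (1) gives $D_k(I)$.

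(b) Let $M$ be one coordinate of the sum defining $Z_k(I)$. The coefficient of $\epsilon_\tau$ in $M$ is determined by $(\mathcal H_{\tau-1},x_\tau)$ and is at most $x_{\max}$ in absolute value. Successive conditioning gives $\mathbb Ee^{\theta M}\le e^{\theta^2V/2}$. Markov's inequality with $\theta=\pm z/V$ and a union bound give the tail estimate. Integrating it,
$$\mathbb E[Z_k(I)^2]\le\int_0^\infty\min\{1,2de^{-r/(2V)}\}\,dr=2V(1+\log(2d))\le8V\log d.\qquad\square$$

### Proof of Proposition 1

Let $F$ be the set of forced rounds of arm $k$ in epochs $0,\dots,n$, so that $|F|=(n+1)q$. By Lemma 2 and (3), each of the events $D_k(F)$ and $\{Z_k(F)\le|F|\lambda_1/4\}$ fails with probability at most $4^{-(n+1)}$. When both hold, Lemma 1 with $\rho=\eta$ bounds the error by $5\lambda_1/(2\eta)\le h/(4x_{\max})$. A union bound over the arms gives the probability estimate.

On $A_n$, every forced-sample prediction is accurate to within $h/4$. Hence $\hat{\mathcal K}$ contains every best arm, and each of its members has mean reward within $h$ of the best. By Assumption 2, this excludes $\mathcal K_s$. For $k\in\mathcal K_o$, it also forces $\hat{\mathcal K}=\{k\}$ on $U_k$. □

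### Proof of Proposition 2

Write $[t]=\{1,\dots,t\}$. We have $2^nKq\le t<2^{n+1}Kq$, so $I_{n-1}\subseteq[t]$ and
$$|I_{n-1}|\ge2^{n-2}Kq\ge\max\{t/8,\ nq\}.$$
Define
$$E_t=A_{n-1}\cap A_n\cap\bigcap_{k\in\mathcal K_o}\Big(D_k(I_{n-1})\cap\big\{Z_k([t])\le p^*t\lambda_{2,t}/64\big\}\Big).$$
This event is determined by $\mathcal H_t$. By Lemma 2(b) and (3), each bound on $Z_k([t])$ fails with probability at most $2d(dt)^{-2}\le\frac12\,4^{-n}$. Together with Proposition 1 and Lemma 2(a), a union bound gives
$$\mathbb P\{E_t^c\}\le\big(2+\tfrac12+1+\tfrac12\big)K\,4^{-n}=4K\cdot4^{-n}.$$

Fix $k\in\mathcal K_o$ and suppose that $E_t$ holds. By Proposition 1, arm $k$ was played in every round $\tau\in I_{n-1}$ with $x_\tau\in U_k$. Its other samples only add positive semidefinite terms to $\sum x_\tau x_\tau^\top$. So $D_k(I_{n-1})$ shows that its sample through round $t$ satisfies
$$\frac{p^*t}{16}\le N\le t\qquad\text{and}\qquad u^\top Gu\ge\frac\eta8\|u\|_1^2\quad(u\in\mathcal C_k).$$
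In particular, $\nu\le16Z_k([t])/(p^*t)\le\lambda_{2,t}/4$. By (2), Lemma 1 applies with $\rho=\eta/8$ and gives
$$e_{k,t}\le\frac{20\lambda_{2,t}}\eta\qquad\text{and}\qquad e_{k,t}^2\le\frac{256\nu^2}{\eta^2}+\frac{32B(\beta_k,\lambda_{2,t})}\eta.$$
The claim follows because, by Lemma 2(b) and (3),
$$\mathbb E[\nu^2\mathbf 1_{E_t}]\le\frac{256}{(p^*t)^2}\cdot8t\sigma^2x_{\max}^2\log d\le\frac{\lambda_{2,0}^2\log d}{8t}.\qquad\square$$

### Proof of Theorem 1

Since $I_0$ is empty, each round up to $T$ belongs to one of three groups:

1. the forced rounds and the rounds of $I_1$;
2. the rounds $t+1\in I_n$, $n\ge2$, for which $E_t$ fails;
3. the rounds $t+1\in I_n$, $n\ge2$, for which $E_t$ holds.

At most $1+\log_2T$ epochs begin by round $T$, so the first group has at most $Kq(2+\log_2T)$ rounds. By Proposition 2, the expected size of the second group is at most
$$\sum_{n\ge2}2^nKq\cdot4K\cdot4^{-n}=2K^2q.$$
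No round costs more than $2bx_{\max}$, so these two groups contribute at most the first term of the theorem.

Consider a round $t+1$ in the third group. Suppose that arm $i$ is played and arm $j$ is best. By Proposition 1, both lie in $\hat{\mathcal K}\subseteq\mathcal K_o$. Thus $x_{t+1}^\top\hat\beta_{i,t}\ge x_{t+1}^\top\hat\beta_{j,t}$, which implies
$$0\le x_{t+1}^\top(\beta_j-\beta_i)\le x_{\max}(e_{i,t}+e_{j,t}).$$
Since $x_{t+1}$ is independent of $\mathcal H_t$, Assumption 1 bounds the expected regret of this round, given $\mathcal H_t$, by
$$C_0x_{\max}^2\sum_{\substack{i,j\in\mathcal K_o\\ i<j}}(e_{i,t}+e_{j,t})^2\le2C_0x_{\max}^2|\mathcal K_o|\sum_{k\in\mathcal K_o}e_{k,t}^2.$$
It remains to prove, for each $k\in\mathcal K_o$, that
$$\sum_t\mathbb E[e_{k,t}^2\mathbf 1_{E_t}]\le800\lambda_{2,0}^2\Big(\frac{\log d}{\eta^2}+\frac{sa}\eta\Big)\log T.\tag{6}$$
The sum runs over $t<T$ with $t+1\in\bigcup_{n\ge2}I_n$. All such $t$ are at least $2$, so $\sum_t1/t\le\log T$.

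If $T\le d$, then $\lambda_{2,t}^2\le2\lambda_{2,0}^2(\log d)/t$, and the first bound of Proposition 2 gives (6).

If $T>d$, then $\lambda_{2,t}\le\Lambda/\sqrt t$, where $\Lambda^2=2\lambda_{2,0}^2\log T$. A nonzero coefficient $\beta_{k,j}$ contributes to $B(\beta_k,\lambda_{2,t})$ only while $t\le(2a\Lambda/|\beta_{k,j}|)^2$. Since $\sum_{1\le t\le m}t^{-1/2}\le2\sqrt m$,
$$\sum_tB(\beta_k,\lambda_{2,t})\le\sum_{j\in S_k}\Lambda|\beta_{k,j}|\cdot\frac{4a\Lambda}{|\beta_{k,j}|}\le8sa\lambda_{2,0}^2\log T.$$
The second bound of Proposition 2 now gives (6). □

### Proof of Proposition 3

*The instance.* Put $c=1/(2\sqrt a)$. Let $z$ and $g$ be uniform signs and let $\xi$ be Bernoulli$(p)$, all independent. Take independent standard Gaussian noise and
$$x=c\big(1,\ 2+z,\ 2+(1+L\delta^2)z+\delta g-\xi\big),\qquad\beta_1=(1,0,0),\qquad\beta_2=0.$$
Arm 1 always wins by $c$, so Assumptions 1 and 2 hold with $C_0=1/c$, $h=c/2$ and $p^*=1$. At $\delta=p=0$,
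$$\mathbb E(x^\top u)^2=c^2\big[(u_1+2u_2+2u_3)^2+(u_2+u_3)^2\big]\ge c^2u_1^2/5.$$
Hence, for fixed $L$ and all small $\delta,p>0$, we may take $\phi^2=c^2/10$ and $x_{\max}=4c$.

Fix any inputs satisfying (3) for these constants, and set $\theta=\lambda_1/c^2$. Then $\theta\le1/25600$ and $a\lambda_1=\theta/4$. In particular, the signal condition $1>(4s/\phi^2+a)\lambda_1$ of Wang et al. [2018] holds. Put $L=3/\theta$. The small numbers $\delta$ and $p$ are chosen last.

The matrix $\Gamma=\mathbb E[xx^\top\mid\xi=0]$ is invertible. Write $\mathbf 1=(1,1,1)$ and define
$$v=\theta\,(-3-2L^2\delta^2,\ 1+L+L^2\delta^2,\ -L),\qquad u^*=(3+\theta/2)\,(0,-1,1).$$
When $\xi=0$, we have $x^\top u^*=O(\delta)$ and $x^\top v=c\theta(-1+z-L\delta g)$. The latter gives $\Gamma v=-\lambda_1\mathbf 1$. Also, $\beta_1+u^*+v\to(1-3\theta,\theta/2,\theta/2)$ as $\delta\to0$.

*A bad event.* Consider the $N=(n+1)q$ forced samples of arm 1, with Gram matrix $G$ and least-squares estimate $\beta^{LS}$. Let $Q=[-\theta/16,\theta/16]^3$. Let $\mathcal B_n$ be the event that:

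- all these samples have $\xi=0$;
- $G$ is invertible and $-\lambda_1G^{-1}\mathbf 1\in v+Q$;
- $\beta^{LS}-\beta_1\in u^*+Q$;
- $\hat\beta^F_{2,n}=0$.

The first condition has probability $(1-p)^N$. Given it, the second has probability tending to one by the law of large numbers. The fourth is independent of the others. It holds whenever the noise level $\nu$ of arm 2 is below $\lambda_1$, so its probability also tends to one.

Given the design, $\zeta=\beta^{LS}-\beta_1$ is centered Gaussian with covariance $(NG)^{-1}$. Averaging its density at $u^*+w$ and $u^*-w$ for $w\in Q$ gives
$$\mathbb P\{\zeta\in u^*+Q\}\ge e^{-Nu^{*\top}Gu^*/2}\,\mathbb P\{\zeta\in Q\}.$$
Here $u^{*\top}Gu^*=O(\delta^2)$, and $\mathbb P\{\zeta\in Q\}\to1$ as $N\to\infty$ and $G\to\Gamma$. Thus, for small fixed $\delta,p$ and all large $n$,
$$\mathbb P\{\mathcal B_n\}\ge\tfrac12(1-p)^Ne^{-O(\delta^2)N}\ge2^{-n/2}.$$

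*Its cost.* On $\mathcal B_n$, every entry of $\beta^{LS}-\lambda_1G^{-1}\mathbf 1$ exceeds $\theta/4=a\lambda_1$. This vector satisfies the Lasso optimality conditions, so it is the unique first-step solution. All second-step weights therefore vanish, and $\hat\beta^F_{1,n}=\beta^{LS}$.

For a user with $\xi=1$, this estimate predicts a reward below $-c$, so arm 1 is screened out. Epoch $n$ thus has expected regret at least $cp\,|I_n|\,2^{-n/2}$. Applying this to the last epoch completed by round $T$ gives $R_T=\Omega(\sqrt T)$. □

## Reference

Ariu, K., Abe, K., and Proutière, A. Thresholded Lasso bandit. *ICML*, 2022.

Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68(1), 2020.

Bühlmann, P. and van de Geer, S. *Statistics for High-Dimensional Data*. Springer, 2011.

Fan, J., Liu, H., Sun, Q., and Zhang, T. I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46(2), 2018.

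Fan, J., Wang, Z., Yang, Z., and Ye, C. Provably efficient high-dimensional bandit learning with batched feedbacks. arXiv:2311.13180, 2023.

Fan, J., Xue, L., and Zou, H. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42(3), 2014.

Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 3(1), 2013.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Lee, H., Hwang, T., and Oh, M. Lasso bandit with compatibility condition on optimal arm. *ICLR*, 2025.

Liu, J. and Song, Y. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

Wang, X., Wei, M. M., and Yao, T. Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *ICML*, PMLR 80:5200–5208, and supplement, 2018.

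Wang, X., Wei, M. M., and Yao, T. Online learning and decision making under generalized linear model with high-dimensional data. *Management Science*, doi:10.1287/mnsc.2022.01557, 2025.

Zhang, C.-H. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38(2), 2010.

Zhang, T. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19(5B), 2013.
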